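# The strength of the split and triangle closures when the rows are correlated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu, Cornuéjols and Molinaro showed that split cuts approximate a random relaxed corner polyhedron arbitrarily well on average. In their model the number $m$ of rows is fixed, the costs are uniform in $[\epsilon,1]$ with $\epsilon>0$, and a growing number of rays is drawn uniformly from the unit sphere. We ask whether the conclusion survives when the rows are correlated, that is, when a fixed invertible matrix is applied to all the rays.

The answer depends on the number of rows. The split closure is asymptotically exact for every matrix if and only if $m\le 4$. The triangle closure is asymptotically exact for every matrix if and only if $m\le 5$. In these ranges the closure attains the integer optimum with probability tending to one. For a suitable matrix with five rows, triangle cuts improve on the split closure by a constant factor with constant probability. For a suitable matrix with six rows, all two-row cuts together leave such a gap. The main step is deterministic: split cuts certify the distance from any point to any Euclidean lattice of dimension at most four, and triangle cuts do so in dimension five.

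## 1 Introduction

Take an integer program with constraints $Ay=b$, $y\ge0$, and write it in tableau form for an optimal basis $B$. If we keep only the integrality of the basic variables and the non-negativity of the nonbasic ones, we obtain the Relaxed Corner Polyhedron of Andersen et al. [1]:

$$\min\Big\{cs:\ f+\sum_{j=1}^n r^js_j\in\mathbb Z^m,\ s\ge0\Big\}.\tag{RCP}$$

As in [5], the tuple $\mathcal E=\langle f,r^1,\dots,r^n\rangle$ is an *ensemble*, and $P(\mathcal E)$ is the set of feasible $s$.

**Intersection cuts.** A closed convex set $X$ is *lattice-free* if its interior contains no integer point. If $f$ is interior to such a set, the function

$$\psi_{X,f}(r)=\inf\{\lambda>0: f+r/\lambda\in X\}$$

gives the valid inequality $\sum_j\psi_{X,f}(r^j)s_j\ge1$ [3]. We omit the subscript $f$ when it is understood.

A *split* is a set $\{x:b\le ax\le b+1\}$ with $a\neq0$ and $b$ integral. A *two-row set* has the form $\{x:Dx\in\Delta\}$, where $D\in\mathbb Z^{2\times m}$ has rank two and $\Delta\subseteq\mathbb R^2$ is lattice-free. We call it a *triangle* if $\Delta$ is one. The split closure $S(\mathcal E)$ consists of the $s\ge0$ satisfying all cuts from splits. Adding the cuts from triangles gives the triangle closure $T(\mathcal E)$, and adding those from all two-row sets gives the two-row closure $U(\mathcal E)$.

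**Strength of relaxations.** In the worst case, the split closure is weaker than the triangle closure by an unbounded factor [4]. Basu, Cornuéjols and Molinaro [5] proved that the difference disappears on average. With many uniformly distributed unit rays and random costs in $[\epsilon,1]$, the $m$ simple splits $0\le x_i\le1$ already approximate (RCP) within any factor $\alpha>1$.

Their proof uses a coincidence: the rays are isotropic in coordinates in which the lattice has an orthonormal basis. The rays of a tableau, however, are the nonbasic columns multiplied by $-B^{-1}$. Even if those columns are isotropic, the rays lie on an ellipsoid that need not be aligned with the lattice. It is natural to ask whether the conclusion of [5] is a property of split cuts or of this alignment.

**Our results.** We keep the model of [5] and multiply the rays by a fixed invertible matrix $M$. The parameters $m$, $M$ and $\epsilon>0$ are fixed, and $n\to\infty$.

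Simple splits no longer suffice, even for $m=2$. Nevertheless, for $m\le4$ and every $M$, the split closure satisfies the guarantee of [5]. Moreover, its optimal value *equals* that of (RCP) with probability tending to one. For $m=5$ the same holds for the triangle closure (Theorem 2).

Both thresholds are sharp (Theorem 3). For every $m\ge5$ there is an $M$ for which triangle cuts gain at least $2\%$ on average over the split closure, with probability bounded away from zero. For every $m\ge6$ there is an $M$ for which even the two-row closure leaves a constant gap with such probability. In this model, five is therefore the smallest number of rows at which triangle cuts can have a lasting advantage over split cuts.

**Related work.** The closest result is Theorem 2 of [5]. Lemma 9 of that paper is the case of our Theorem 1 in which the quadratic form is a multiple of the standard one. He et al. [12] and Del Pia et al. [8] give other probabilistic comparisons for two rows. Averkov et al. [2] characterize worst-case approximation by the number of facets of the lattice-free sets.

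Our question leads to the closest vector problem, for which Modaresi et al. [15] derive nonlinear split cuts. Another approach lifts that problem to the space of quadratic monomials. It uses the inequalities $\ell(\ell-1)\ge0$, for integral affine functions $\ell$, which are also called split inequalities [14, 6]. By a theorem of Erdahl [10], these inequalities and positive semidefiniteness give an exact relaxation up to dimension five, and the lattice $E_6$ gives an exception in dimension six. We use his theorem and borrow that example. His theorem does not itself decide the strength of intersection cuts, since the split closure already fails in dimension five. Our reduction to extreme quadratic forms follows the idea behind Voronoi's perfect forms.

## 2 Preliminaries

**Measures of strength.** Let $\operatorname{opt}(A,c)=\inf\{cs:s\in A\}$. For $\epsilon\in(0,1)$, let $\mathcal P_\epsilon$ be the uniform distribution on $[\epsilon,1]^n$. We use the gap and the average-cost measure of [5]:

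$$\operatorname{gap}(A,B,c)=\frac{\operatorname{opt}(A,c)}{\operatorname{opt}(B,c)},\qquad \operatorname{avg}(A,B,\mathcal P_\epsilon)=\mathbb E_{c\sim\mathcal P_\epsilon}[\operatorname{gap}(A,B,c)].$$

The gap is $+\infty$ if $A$ is empty or the denominator vanishes.

**Random model.** In the distribution $\mathcal D_n(M)$, the point $f$ is uniform in $[0,1]^m$ and $r^j=Mv^j$. The $v^j$ are uniform on the real unit sphere, and all choices are independent. The model of [5] corresponds to $M=I$. We write

$$\|r\|=|M^{-1}r|,\qquad d(f)=\min_{z\in\mathbb Z^m}\|z-f\|,$$

where $|\cdot|$ is the standard Euclidean norm. Every inner-product norm on $\mathbb R^m$ arises from some $M$.

**Two elementary inequalities.** Given the rays and a cost vector $c\in[\epsilon,1]^n$, define

$$\nu(r)=\inf\Big\{cs:\ s\ge0,\ \sum_jr^js_j=r\Big\}.$$

This function is sublinear and satisfies $\nu(r^j)\le c_j$ and $\nu\ge\epsilon\|\cdot\|$. Also, $\operatorname{opt}(P(\mathcal E),c)=\inf_z\nu(z-f)$. If $\Psi$ is a convex combination of functions $\psi_X$ defining a closure $C(\mathcal E)$, then $\sum_j\Psi(r^j)s_j\ge1$ is valid for that closure. Hence, for $\omega>0$,

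$$\omega\Psi\le\nu\quad\Longrightarrow\quad\operatorname{opt}(C(\mathcal E),c)\ge\omega.\tag{1}$$

Next let $f,\bar f$ be interior to $X$, and put $\beta=\psi_{X,f}(\bar f-f)<1$. Sublinearity gives $\bar f+(1-\beta)(X-f)\subseteq X$, so

$$(1-\beta)\,\psi_{X,\bar f}\le\psi_{X,f}.\tag{2}$$

## 3 Certifying the distance to a lattice

Fix $f\in\mathbb R^m\setminus\mathbb Z^m$. A positive semidefinite quadratic form $Q$ is *admissible* if $Q(z-f)\ge1$ for all $z\in\mathbb Z^m$. The main example is $\|\cdot\|^2/d(f)^2$.

A *split certificate* for $Q$ is a finite convex combination $\Psi$ of functions $\psi_X$, with each $X$ a split, such that $\Psi\le\sqrt Q$ on $\mathbb R^m$. A *triangle certificate* may use both splits and triangles.

**Theorem 1.** *If $m\le4$, every admissible form has a split certificate. If $m=5$, every admissible form has a triangle certificate.*

By concavity of the square root, it is enough to treat extreme points of the set of admissible forms. We show that the positive definite ones are sums of only $m+1$ squares, with a very restricted linear dependency. Splits handle all of them except one family in dimension five, for which we construct triangles.

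We use the following notation. For a nonconstant affine function $\ell_i$ with integer coefficients, let $u_i$ be its linear part, and put $\theta_i=\ell_i(f)$ and $\delta_i=\frac12-\theta_i$. If $0<\theta_i<1$, the split $0\le\ell_i\le1$ has the function $\tau_i=\max\{u_i/(1-\theta_i),\,-u_i/\theta_i\}$. Equivalently,

$$\theta_i(1-\theta_i)\,\tau_i=\tfrac12|u_i|-\delta_iu_i.\tag{3}$$

### 3.1 Extreme forms

We need the following result of Erdahl [10]; see also [9, Section 1 and Theorem 7].

**Erdahl's theorem.** *Let $m\le5$, and consider the cone of polynomials of degree at most two that are non-negative on $\mathbb Z^m$. Each extreme ray is generated by the square of an affine function (possibly constant), or by $\ell(\ell-1)$ for a nonconstant affine function $\ell$ with integer coefficients.*

This cone is closed and pointed, so each of its elements is a finite non-negative combination of such generators. We also need a counting lemma, proved in Appendix A.

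**Lemma 1.** *Let $2\le m\le5$ and $\kappa_0,\dots,\kappa_{m+1}>0$. Suppose that the index set has at least $\binom{m+1}2$ unordered partitions into two parts of equal weight. Then either all the $\kappa_i$ are equal, or $m=5$, six of them are equal, and the seventh is twice as large.*

**Lemma 2.** *Let $2\le m\le5$, and let $Q$ be a positive definite extreme point of the set of admissible forms. Then there are $\ell_1,\dots,\ell_{m+1}$, with $\delta_i>0$ and pairwise linearly independent $u_i$, and weights $w_i>0$ such that*

$$Q=\sum_iw_iu_i^2,\qquad\sum_iw_i\delta_iu_i=0,\qquad\sum_iw_i\theta_i(1-\theta_i)=1.\tag{4}$$

*Moreover, with $\kappa_i=w_i\delta_i$ and $\kappa_0=2\sum_{i\ge1}\kappa_i\delta_i$, one of the following holds:*

*(a) $\kappa_i\ge\kappa_0$ for all $i$, and $|\sum_{i\ge1}\kappa_i\sigma_i|\ge\kappa_0$ for all $\sigma\in\{\pm1\}^{m+1}$;*

*(b) $m=5$, $\kappa_1=\dots=\kappa_6$ and $\sum_i\delta_i=1$.*

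*Proof.* Let $V=\{z\in\mathbb Z^m:Q(z-f)=1\}$. On the other integer points, $Q(z-f)$ is bounded away from $1$. If a quadratic form $Q'$ vanishes on $V-f$, then $Q\pm\eta Q'$ is therefore admissible for small $\eta$. By extremality,

$$\text{no nonzero quadratic form vanishes on }V-f.\tag{5}$$

In particular $|V|\ge\binom{m+1}2$. Also, $V$ affinely spans $\mathbb R^m$. Otherwise $V-f$ lies in a hyperplane $ar=0$ or $ar=1$, and $(ar)^2$ or $Q(r)-(ar)^2$ contradicts (5).

Apply Erdahl's theorem to $Q(x-f)-1$. Each summand vanishes on $V$, so no square occurs. By Carathéodory's theorem,

$$Q(x-f)-1=\sum_{i=1}^kw_i\,\ell_i(x)(\ell_i(x)-1),$$

where $w_i>0$ and the polynomials $\ell_i(\ell_i-1)$ are linearly independent. Every $\ell_i$ takes values in $\{0,1\}$ on $V$. At $x=f+r$ we have $\ell_i(\ell_i-1)=u_i^2-2\delta_iu_i-\theta_i(1-\theta_i)$. Comparing terms of equal degree gives the identities in (4).

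We claim that $w$ spans the space of linear dependencies among the $\delta_iu_i$. Otherwise there is a dependency $w'\ne0$ that also satisfies $\sum_iw_i'\theta_i(1-\theta_i)=0$. Then $\sum_iw_i'\ell_i(\ell_i-1)$ is a nonzero quadratic form in $x-f$ that vanishes on $V$, contrary to (5).

The $u_i$ have rank $m$, since $Q$ is positive definite. Thus $k\ge2$, and as $w>0$ the claim shows that no $\delta_i$ is zero. It follows that $k=m+1$ and that any $m$ of the $u_i$ are independent. Replacing $\ell_i$ by $1-\ell_i$ where needed, we obtain $\delta_i>0$.

For $z\in V$, put $\sigma_i=2\ell_i(z)-1$. Then $u_i(z-f)=\sigma_i/2+\delta_i$, and the second identity in (4) becomes

$$\kappa_0+\sum_{i\ge1}\kappa_i\sigma_i=0.$$

Distinct points of $V$ give distinct sign vectors, so Lemma 1 applies.

If $m=5$ and $\kappa_0$ is twice each other $\kappa_i$, the definition of $\kappa_0$ gives $\sum_i\delta_i=1$. This is case (b). Otherwise every $\kappa_i/\kappa_0$ is a positive integer. The parity of $\sum_{i\ge1}\sigma_i\kappa_i/\kappa_0$ is then independent of $\sigma$, and it is odd for the sign vectors coming from $V$. This gives (a). □

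### 3.2 Certificates from splits

Suppose that $w>0$ and $\sum_iw_i\delta_iu_i=0$. Subtracting a multiple of this relation and applying the Cauchy–Schwarz inequality gives, for every vector $g$,

$$\Big(\sum_ig_iu_i\Big)^2\le\left(\sum_i\frac{g_i^2}{w_i}-\frac{(\sum_i\delta_ig_i)^2}{\sum_iw_i\delta_i^2}\right)\sum_iw_iu_i^2.\tag{6}$$

**Lemma 3.** *In case (a) of Lemma 2, $Q$ has a split certificate.*

*Proof.* We have $\sum_{i\ge1}\kappa_i\delta_i=\kappa_0/2$ and $\kappa_i\ge\kappa_0$, so $0<\delta_i<1/2$. Hence every $\tau_i$ is defined. By (3) and (4),

$$\Psi=\sum_iw_i\theta_i(1-\theta_i)\tau_i=\tfrac12\sum_iw_i|u_i|$$

is a convex combination of the $\tau_i$. At any point it equals $\sum_ig_iu_i$, where $g_i=w_i\sigma_i/2$ for some signs $\sigma_i$. For this $g$, the first factor on the right of (6) is

$$\frac14\sum_iw_i-\frac{(\sum_{i\ge1}\kappa_i\sigma_i)^2}{2\kappa_0}\le\frac14\sum_iw_i-\frac{\kappa_0}2=\sum_iw_i\Big(\frac14-\delta_i^2\Big)=1.$$

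Thus $\Psi\le\sqrt Q$. □

### 3.3 Certificates from triangles

In case (b), the calculation above fails for sign vectors with three positive entries. We repair it with the following triangles, which couple two of the splits.

**Lemma 4.** *Let $u_p,u_j$ be linearly independent, with $0<\theta_p<1$ and $\theta_j<1$. Let $\alpha,\beta,\lambda>0$ satisfy $\omega:=\alpha(1-\theta_j)=\beta\theta_j+\lambda$. Then*

$$\phi=\max\{\alpha u_j,\ -\beta u_j+\lambda\tau_p\}$$

*equals $\omega\psi_X$ for a lattice-free triangle $X$.*

*Proof.* The function $\phi$ is a maximum of three linear functions of $(u_p,u_j)$, and it is positive unless $u_p=u_j=0$. Hence $X=\{x:\phi(x-f)\le\omega\}$ is a triangle with $f$ in its interior, and $\phi=\omega\psi_X$.

Let $z$ be integral. If $\ell_j(z)\ge1$, the first term is at least $\omega$ at $z-f$. If $\ell_j(z)\le0$, the second term is at least $\omega$, because $\tau_p(z-f)\ge1$. □

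**Lemma 5.** *In case (b) of Lemma 2, $Q$ has a triangle certificate.*

*Proof.* Here $\sum_iu_i=0$, and the weights are proportional to $1/\delta_i$. Rescale them so that $w_i=1/\delta_i$. By (4), we now have

$$Q=R^{-2}\sum_iw_iu_i^2,\qquad R^2=\tfrac14\sum_iw_i-1.$$

We seek a non-negative combination of split and triangle functions that has total weight $R^2$ and is at most $R^2\sqrt Q$.

Order the indices so that $\delta_1\le\dots\le\delta_6$. Put $H=\{1\}$ if $\delta_1\le1/10$, and $H=\{1,2,3\}$ otherwise. In the latter case $4\delta_3\le1-\delta_1-\delta_2$. So in both cases $\delta_p\le1/5$ for all $p\in H$. For $p\in H$, define

$$\lambda_p=\frac{1+2\delta_p}{2(1-\delta_p)}\in\Big(\frac12,1\Big),\qquad\gamma_p=\frac12w_p\theta_p(1-\theta_p)=\frac12\Big(\frac{w_p}4-\delta_p\Big).$$

For $j\ne p$, let $\phi_{pj}$ be the function of Lemma 4 with $\lambda=\lambda_p$ and

$$(\alpha,\beta)=\begin{cases}\big(\frac{w_j}2+\lambda-1,\ \frac{w_j}2-\lambda+1\big)&\text{if }j\notin H,\\[2pt]\big(\frac{w_j}4+\lambda-\frac12,\ \frac{w_j}4-\lambda+\frac12\big)&\text{if }j\in H.\end{cases}$$

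These numbers are positive. They satisfy $\alpha(1-\theta_j)-\beta\theta_j=\frac12(\alpha-\beta)+\delta_j(\alpha+\beta)=\lambda$, as the lemma requires. Set

$$\Phi_p=\sum_{j\ne p}\phi_{pj}+\sum_{j\in H\setminus\{p\}}\gamma_j\tau_j+\Big(2\gamma_p-\lambda_p\big(\tfrac72-\delta_p\big)\Big)\tau_p.\tag{7}$$

Only the last coefficient can be negative. Whether or not $j\in H$, the terms with index $j\neq p$ have total weight $(\frac{w_j}2+\lambda_p-1)(\frac12+\delta_j)$. The total weight in (7) is therefore

$$\sum_{j\ne p}\Big(\frac{w_j}4+\frac{\lambda_p}2+(\lambda_p-1)\delta_j\Big)+\frac{w_p}4-\delta_p-\lambda_p\Big(\frac72-\delta_p\Big)=R^2.$$

The following estimate is proved in Appendix B, by applying (6) to each linear piece of $\Phi_p$.

**Claim 1.** *For every $p\in H$, we have $\Phi_p\le R^2\sqrt Q$.*

It remains to find a convex combination of the $\Phi_p$ with no negative coefficient. If $H=\{1\}$, then $2\gamma_1\ge12/5$ and $\lambda_1\le2/3$. The last coefficient in (7) is then at least $12/5-7/3>0$, and $\Phi_1$ itself works.

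Suppose that $H=\{1,2,3\}$. In a convex combination $\sum_p\pi_p\Phi_p$, the coefficient of $\tau_p$ is

$$\gamma_p(1+\pi_p)-\pi_p\lambda_p\big(\tfrac72-\delta_p\big)=\gamma_p\Big(1+\pi_p-\frac{\pi_p}{\chi(\delta_p)}\Big),$$

where

$$\chi(\delta)=\frac{(1-2\delta)(1-\delta)}{2\delta(7-2\delta)}=-\frac12+\frac1{14\delta}+\frac{15}{7(7-2\delta)}.$$

On $[1/10,1/5]$, the function $\chi$ is convex and decreasing, with values in $(0,1)$. Hence $\varphi=\chi/(1-\chi)$ is also convex and decreasing there. The coefficient of $\tau_p$ is non-negative exactly when $\pi_p\le\varphi(\delta_p)$.

Since $\delta_1+\delta_2+\delta_3\le1/2$ and $\chi(1/6)=1/4$, Jensen's inequality gives

$$\sum_{p\in H}\varphi(\delta_p)\ge3\varphi(1/6)=1.$$

We may thus take $\pi_p$ proportional to $\varphi(\delta_p)$, and $R^{-2}\sum_p\pi_p\Phi_p$ is a triangle certificate. □

### 3.4 Proof of Theorem 1

We use induction on $m$. For $m=1$, the split $[\lfloor f\rfloor,\lceil f\rceil]$ satisfies $\psi(r)\le|r|/\operatorname{dist}(f,\mathbb Z)\le\sqrt{Q(r)}$.

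Let $m\ge2$. The admissible forms make up a closed convex subset of the positive semidefinite cone. By [17, Theorem 18.5], each of them is a finite convex combination $\sum_k\mu_kQ_k$ of extreme points, plus a positive semidefinite form. If $\Psi_k$ is a certificate for $Q_k$, then $\sum_k\mu_k\Psi_k$ is a certificate for $Q$, by concavity of the square root. So assume that $Q$ is extreme. If it is positive definite, Lemmas 2, 3 and 5 apply.

Otherwise, take $v\ne0$ in the kernel of $Q$. By Kronecker's theorem, the closure of $\mathbb Z^m+\mathbb Rv$ contains $\mathbb Z^m+\mathbb Re$ for some primitive integer vector $e$. Hence $Q(x-f)\ge1$ on the latter set. After a unimodular change of coordinates, $e$ is the last unit vector. The form $Q'(r')=\min_{\xi\in\mathbb R}Q(r',\xi)$ is then admissible for $(f_1,\dots,f_{m-1})$, which in particular is not integral. By induction $Q'$ has a split certificate, and this is also a split certificate for $Q$. □

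## 4 Average-cost measure for at most five rows

**Theorem 2.** *Let $C=S$ and $m\le4$, or let $C=T$ and $m\le5$. Fix an invertible $m\times m$ matrix $M$ and reals $\epsilon\in(0,1)$ and $\alpha>1$. Then, for all sufficiently large $n$,*

$$\Pr_{\mathcal E\sim\mathcal D_n(M)}\big(\operatorname{avg}(P(\mathcal E),C(\mathcal E),\mathcal P_\epsilon)\le\alpha\big)\ge1-\frac1n.$$

*Moreover, for independent $\mathcal E\sim\mathcal D_n(M)$ and $c\sim\mathcal P_\epsilon$,*

$$\lim_{n\to\infty}\Pr\big(\operatorname{gap}(P(\mathcal E),C(\mathcal E),c)=1\big)=1.$$

With many rays, $\nu$ is close to $\epsilon\|\cdot\|$, so the first statement follows from Theorem 1. For the second, we show that a certificate can be adjusted to match $\nu$ exactly at the optimum.

### 4.1 Regular instances

Call $(\mathcal E,c)$ *$\eta$-regular* if $\nu\le(1+\eta)\epsilon\|\cdot\|$. This property does not involve $f$. The next lemma adapts the argument with spherical caps in [5, Section 4].

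**Lemma 6.** *Fix $M$, $\epsilon$ and $\eta>0$. For large $n$, with probability at least $1-1/n$, the rays have both of the following properties:*

*(i) $\nu\le2\|\cdot\|$ for every $c\in[\epsilon,1]^n$;*

*(ii) $(\mathcal E,c)$ is $\eta$-regular with probability at least $1-\eta$ over $c\sim\mathcal P_\epsilon$.*

*Proof.* Choose $\beta\in(0,1/2)$ with $(1+\beta)/(1-\beta)\le1+\eta$. Cover the unit sphere by finitely many caps of positive measure and diameter at most $\beta$. A set of unit vectors meeting every cap has support function at least $1-\beta$ on the sphere. Its convex hull therefore contains the ball of radius $1-\beta$ about the origin.

By the Chernoff bound, for large $n$, with probability at least $1-1/n$ every cap contains at least $\sqrt n$ of the $v^j$. This gives (i). For such rays, the probability that some cap contains no $v^j$ with $c_j\le(1+\beta)\epsilon$ tends to zero uniformly. This gives (ii). □

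### 4.2 Closing the gap exactly

**Lemma 7.** *Let $C$ and $m$ be as in Theorem 2. Suppose that $f\notin\mathbb Z^m$ has a unique closest integer point $\hat f$ in the norm $\|\cdot\|$. Then there is $\eta>0$ such that $\operatorname{gap}(P(\mathcal E),C(\mathcal E),c)=1$ for every $\eta$-regular instance with this $f$.*

*Proof.* Put $t=\hat f-f$ and $Q=\|\cdot\|^2/\|t\|^2$. Let $y^0$ be the gradient of $\sqrt Q$ at $t$. It belongs to the hyperplane $Y=\{y:yt=1\}$. The form $Q(r)-(y^0r)^2$ is positive semidefinite with kernel $\mathbb Rt$. For $y\in Y$ and $\zeta\in(0,1)$, define

$$Q_y(r)=(yr)^2+(1-\zeta)\big(Q(r)-(y^0r)^2\big).$$

Then $Q_y(t)=1$, and $\sqrt{Q_y}$ has gradient $y$ at $t$. By uniqueness of $\hat f$, we can fix a small $\zeta>0$ and some $\gamma>1$ such that, for all $y$ near $y^0$, the form $Q_y/\gamma^2$ is admissible for the point $f'=\hat f-\gamma t$.

Take a certificate $\sum_k\mu_k\psi_{X_k,f'}$ for this form, with all $\mu_k>0$. Evaluating it at $\gamma t$ shows that $\psi_{X_k,f'}(\gamma t)=1$ for every $k$. Hence $f$ is interior to each $X_k$. Put $\Psi_y=\sum_k\mu_k\psi_{X_k,f}$. We have

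$$\Psi_y\le\sqrt{Q_y},\qquad\Psi_y(t)=1,\qquad\Psi_y(-t)\le1/\gamma.$$

The first inequality follows from (2) with $\beta=1-1/\gamma$. The last holds because the ray from $f$ in direction $-t$ passes through $f'$.

The function $\Psi_y$ is a maximum of finitely many linear functions, and it touches $\sqrt{Q_y}$ from below at $t$. Hence $\Psi_y(r)=yr$ on an open cone containing $t$. In addition, $\Psi_{y^0}<\sqrt Q$ off the ray $\mathbb R_+t$.

Choose $y^1,\dots,y^m\in Y$ near $y^0$ whose convex hull is a neighborhood of $y^0$ in $Y$. Let $K$ be an open cone containing $t$ on which $\Psi_{y^k}(r)=y^kr$ for $k=0,\dots,m$. By compactness, there are small $\rho,\xi>0$ such that

$$(1-\rho)\Psi_{y^0}+\rho\Psi_{y^k}\le(1-\xi)\sqrt Q\quad\text{outside }K,\qquad k=1,\dots,m.$$

Taking convex combinations, we obtain a neighborhood $Y_0$ of $y^0$ in $Y$ with the following property. For each $y\in Y_0$, some convex combination $\Psi$ of cut functions of $C$ equals $yr$ on $K$ and is at most $(1-\xi)\sqrt Q$ elsewhere.

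In an $\eta$-regular instance,

$$\sqrt Q/(1+\eta)\le\nu/\nu(t)\le(1+\eta)\sqrt Q.$$

Let $y$ be a subgradient of $\nu/\nu(t)$ at $t$. Then $y\in Y$ and $yr\le\nu(r)/\nu(t)\le(1+\eta)\sqrt{Q(r)}$ for all $r$. The compact sets $\{y\in Y:yr\le(1+\eta)\sqrt{Q(r)}\text{ for all }r\}$ decrease to $\{y^0\}$ as $\eta\to0$. So for small $\eta$ we have $y\in Y_0$, and also $1-\xi\le1/(1+\eta)$.

The corresponding $\Psi$ satisfies $\nu(t)\Psi\le\nu$, both on $K$ and outside it. By (1),

$$\operatorname{opt}(C(\mathcal E),c)\ge\nu(t)\ge\operatorname{opt}(P(\mathcal E),c).$$

The reverse inequality holds because $C(\mathcal E)$ is a relaxation. □

### 4.3 Proof of Theorem 2

Almost surely $f\notin\mathbb Z^m$. Apply Theorem 1 to $\|\cdot\|^2/d(f)^2$. By (1), $\operatorname{opt}(C(\mathcal E),c)\ge\epsilon d(f)$ for all $c\in[\epsilon,1]^n$. For rays as in Lemma 6, the gap is thus at most $2/\epsilon$ for every $c$, and at most $1+\eta$ on regular instances. Its average is at most $1+\eta+2\eta/\epsilon$, which is below $\alpha$ for small $\eta$.

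Almost every $f$ has a unique closest integer point. For each such $f$, Lemmas 6 and 7 show that the conditional probability of gap $1$ tends to one. Dominated convergence gives the second statement. □

## 5 Average-cost measure for more rows

We now show that neither bound on $m$ in Theorem 2 can be raised.

**Theorem 3.** *(a) For every $m\ge5$ there are an invertible $M$ and $p_0>0$ such that, for every $\epsilon\in(0,1)$ and all sufficiently large $n$,*

$$\Pr_{\mathcal E\sim\mathcal D_n(M)}\big(\operatorname{avg}(T(\mathcal E),S(\mathcal E),\mathcal P_\epsilon)\ge1.02\big)\ge p_0.$$

*(b) For every $m\ge6$ there are an invertible $M$, $\alpha>1$ and $p_0>0$ such that, for every $\epsilon\in(0,1)$ and all sufficiently large $n$,*

$$\Pr_{\mathcal E\sim\mathcal D_n(M)}\big(\operatorname{avg}(P(\mathcal E),U(\mathcal E),\mathcal P_\epsilon)\ge\alpha\big)\ge p_0.$$

In each case we find one bad point $\bar f$ and transfer its behavior to nearby points. Given a family of lattice-free sets, a *witness* at $\bar f$ is a finite list of vectors $\bar r^1,\dots,\bar r^k$ such that $\sum_l\psi_{X,\bar f}(\bar r^l)\ge1$ for every set $X$ of the family with $\bar f$ in its interior. Its *length* is $\sum_l\|\bar r^l\|$.

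**Lemma 8.** *Suppose that the family defining a closure $C$ has a witness of length $\omega$ at $\bar f$. Then every $\eta$-regular instance satisfies*

$$\operatorname{opt}(C(\mathcal E),c)\le(1+\eta)\,\epsilon\,(\omega+\|f-\bar f\|).$$

*Proof.* Put $\bar r^0=\bar f-f$. For every $X$ in the family with $f$ in its interior, we have $\sum_{l\ge0}\psi_{X,f}(\bar r^l)\ge1$. This is immediate if $\psi_{X,f}(\bar r^0)\ge1$, and it follows from (2) otherwise.

Write $\bar r^l=\sum_jr^js^l_j$ with $s^l\ge0$ and $cs^l\le(1+\eta)\epsilon\|\bar r^l\|$. By sublinearity, $\sum_ls^l\in C(\mathcal E)$. □

This lemma also shows why Theorem 2 needs more than simple splits. Take the unimodular matrix $M=\begin{pmatrix}k&1\\k+1&1\end{pmatrix}$ for a positive integer $k$. The distribution of $d(f)$ does not depend on $k$. The single vector $(1,1+1/k)$ is a witness of length $1/k$ for the simple splits. Their gap on $\eta$-regular instances is therefore at least $k\,d(f)/(1+\eta)$.

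### 5.1 A bad point for the split closure

On $\mathbb R^5$, take the norm of the root lattice $A_5$, given by $\|r\|^2=\sum_ir_i^2+(\sum_ir_i)^2$. Let $\bar f=(1/3,\dots,1/3)$.

**Lemma 9.** *We have $d(\bar f)=2/\sqrt3$, and the splits have a witness at $\bar f$ of length $\frac{3+2\sqrt2}6\,d(\bar f)<d(\bar f)/1.029$.*

*Proof.* Add the coordinate $x_6=2-\sum_{i\le5}x_i$. The lattice becomes $\{z\in\mathbb Z^6:\sum_iz_i=2\}$, the norm becomes the standard one, and all six coordinates of $\bar f$ equal $1/3$. We have $|z-\bar f|^2=\sum_iz_i^2-2/3\ge4/3$. Equality holds for the $15$ lattice points with entries in $\{0,1\}$.

The witness consists of the vectors $(z-\bar f)/30$ for these $15$ points, and the vectors $\sigma/90$ for the $20$ sign vectors $\sigma\in\{\pm1\}^6$ with sum zero. Its length is $1/\sqrt3+2\sqrt6/9$, as claimed.

Consider a split with normal $a\in\mathbb Z^6$ and with $\bar f$ in its interior. Then $\sum_ia_i$ is not divisible by $3$, and $\theta(1-\theta)=2/9$ in (3). Let $\mathbb E$ denote the average over the points $z$ or over the vectors $\sigma$. Since $\mathbb E\sigma=0$, the sum of $\psi$ over the witness is

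$$\tfrac12\big(\mathbb E\,\psi(z-\bar f)+\mathbb E|a\sigma|\big).\tag{8}$$

If $\sum_ia_i$ is odd, both averages are at least $1$. Otherwise, after changing the sign of $a$ and adding an integer multiple of the all-ones vector, we may assume that $\sum_ia_i=2$. The split is then $0\le ax\le1$.

The two largest entries of $a$ sum to at least $2$. Indeed, if they did not, the second largest would be non-positive and the total would be at most $1$. Hence $\psi(z-\bar f)\ge4$ for one of the $15$ points, and the first average in (8) is at least $6/5$.

For the second average, we count the partitions of $\{1,\dots,6\}$ into two triples of $a$-weight $1$. Since $a$ is not constant, assume that $a_1\ne a_2$.

- Six partitions separate $1$ from $2$. Exchanging $1$ and $2$ matches them in pairs, and at most one in each pair qualifies.
- Four partitions keep $1$ and $2$ together. They cannot all qualify, since that would give $a_3=\dots=a_6=1/3$.

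Thus $|a\sigma|\ge2$ for at least four of the ten partitions, and $\mathbb E|a\sigma|\ge4/5$. So (8) is at least $1$. □

### 5.2 A bad point for the two-row closure

Identify $\mathbb Z^6$ with the root lattice $E_6$ by choosing a basis. We use the following standard facts [7, Chapter 4]. The dual lattice $E_6^*$ has minimal squared norm $4/3$. Each nonzero class of $E_6^*/E_6$ contains $27$ minimal vectors. The Weyl group preserves each class and acts irreducibly on $\mathbb R^6$.

Let $\bar f\in[0,1]^6$ represent a nonzero class, and let $W$ be the set of $27$ shortest vectors of $\mathbb Z^6-\bar f$. Thus $d(\bar f)^2=4/3$. By irreducibility, a uniform element of $W$ has mean zero and covariance $\frac29I$ in orthonormal coordinates. A nonzero integral linear function is the inner product with a vector of $E_6^*$. Its variance on $W$ is therefore at least $\frac29\cdot\frac43>\frac14$. Consequently,

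$$\text{no split contains the polytope }\Pi=\bar f+\operatorname{conv}W.\tag{9}$$

Let $\mathcal F$ be the set of sublinear functions $\psi:\mathbb R^6\to\mathbb R_+$ that satisfy $\psi(z-\bar f)\ge1$ for all $z\in\mathbb Z^6$ and are invariant under translation by some four-dimensional subspace. It contains the functions of all two-row sets with $\bar f$ in their interior.

**Lemma 10.** *There are finitely many vectors $\bar r^l$ with $\sum_l\|\bar r^l\|<d(\bar f)$ such that $\sum_l\psi(\bar r^l)\ge1$ for all $\psi\in\mathcal F$.*

*Proof.* Fix a basis $e^1,\dots,e^6$ that is orthonormal for $\|\cdot\|$. Let $F_\eta(\psi)$ be the average of $\psi(t\pm\eta e^i)$ over $t\in W$, all $i$ and both signs. By convexity, $F_\eta(\psi)\ge F_0(\psi)\ge1$.

We first show that every $\psi\in\mathcal F$ has a constant $b>0$ such that

$$F_\eta(\psi)\ge1+b\eta\qquad(0<\eta\le1).\tag{10}$$

This is clear if $F_0(\psi)>1$. Otherwise $\psi=1$ on $W$, and $X=\{x:\psi(x-\bar f)\le1\}$ contains $\Pi$. Let $L$ be the four-dimensional subspace associated with $\psi$, and let $\bar L$ be the smallest rational subspace containing it. Choose a linear map $\pi$ with kernel $\bar L$ that sends $\mathbb Z^6$ onto $\mathbb Z^k$, where $k\le2$.

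The set $\mathbb Z^6+L$ is dense in $\mathbb Z^6+\bar L$, so $\pi(\operatorname{int}X)=\operatorname{int}\pi(X)$ contains no integer point. This excludes $k=0$, and (9) excludes $k=1$. Hence $k=2$ and $L=\bar L$.

A lattice polygon without interior integer points either lies in a split or is unimodularly equivalent to $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ [16]. By (9), $\pi(\Pi)$ is of the second kind. This triangle is maximal lattice-free, so $X=\pi^{-1}(\pi(\Pi))$, and $\psi$ is a maximum of three linear functions.

Choose $t\in W$ such that $\pi(\bar f+t)$ is a vertex of the triangle. Two distinct linear pieces $g,g'$ of $\psi$ are active at $t$, and so

$$\psi(t+\eta e^i)+\psi(t-\eta e^i)\ge2+\eta\,|(g-g')e^i|.$$

The last term is positive for some $i$, which proves (10).

We now make the bound uniform in $\psi$. Define

$$G_K(\psi)=\sum_{k=1}^K2^k\big(F_{2^{-k}}(\psi)-1\big).$$

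The sets $\{\psi\in\mathcal F:G_K(\psi)\le1\}$ decrease with $K$, and by (10) their intersection is empty. They are compact under locally uniform convergence. Indeed, their members are uniformly bounded on $W$, and hence uniformly Lipschitz, since $0\in\operatorname{int}\operatorname{conv}W$. The conditions defining $\mathcal F$ pass to limits, by compactness of the set of four-dimensional subspaces. Therefore $G_K>1$ on all of $\mathcal F$ for some $K$.

Put $N=\sum_{k=1}^K2^k$. The expression $(N+1)^{-1}\sum_{k=1}^K2^kF_{2^{-k}}(\psi)$ exceeds $1$ on $\mathcal F$. By homogeneity it has the form $\sum_l\psi(\bar r^l)$. The average norm of $t\pm\eta e^i$ is at most $\sqrt{d(\bar f)^2+\eta^2}\le d(\bar f)(1+\eta^2/2)$. Hence

$$\sum_l\|\bar r^l\|\le d(\bar f)\,\frac{N+1/2}{N+1}<d(\bar f).\qquad\square$$

### 5.3 Proof of Theorem 3

Use the norm of Section 5.1 for (a), and that of Section 5.2 for (b). If $m$ is larger, take the orthogonal sum with the standard norm on the remaining coordinates. Extend $\bar f$ and the vectors of Lemma 9 or 10 by zeros. This leaves $d(\bar f)$ unchanged.

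The extended vectors form a witness. In (a), a split with $\bar f$ in its interior restricts to a split in the first five coordinates. In (b), the function of a two-row set restricts to a member of $\mathcal F$. Let $\omega$ be the length of the witness.

In (a), apply Theorem 1 in the first five coordinates. By (1), for $f$ near $\bar f$,

$$\operatorname{opt}(T(\mathcal E),c)\ge\epsilon\big(d(\bar f)-\|f-\bar f\|\big).$$

In (b), the same lower bound holds for $P(\mathcal E)$, because $\nu\ge\epsilon\|\cdot\|$. By Lemma 8, the gap in question on $\eta$-regular instances is at least

$$\frac{d(\bar f)-\|f-\bar f\|}{(1+\eta)(\omega+\|f-\bar f\|)}.$$

For rays as in Lemma 6, the average gap is at least $1-\eta$ times this quantity. The ratio $d(\bar f)/\omega$ exceeds $1.029$ in (a) and exceeds $1$ in (b). So we may fix a small $\eta$ and a small neighborhood of $\bar f$, both independent of $\epsilon$, for which the average gap is at least $1.02$ in (a) and at least some $\alpha>1$ in (b).

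This neighborhood meets $[0,1]^m$ in a set of positive volume, and $f$ is independent of the rays. Taking $p_0$ to be half of that volume completes the proof. □

# Appendix

## A Proof of Lemma 1

We use two classical results.

- An antichain of subsets of a $2k$-element set has at most $\binom{2k}k$ members. Equality holds only for the family of all $k$-sets [18].
- If $N>2k$, a pairwise intersecting antichain of subsets of size at most $k$ of an $N$-element set has at most $\binom{N-1}{k-1}$ members. Equality holds only for the family of all $k$-sets through one element [11, 13].

Since the weights are positive, the sets carrying exactly half of the total weight form an antichain.

For $m=2$ and $m=4$, this antichain has at least $2\binom{m+1}2$ members, that is, $6=\binom42$ and $20=\binom63$ respectively. By the first result, all sets of size $(m+2)/2$ have the same weight. Hence all the $\kappa_i$ are equal.

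For odd $m$, take the part with fewer elements from each partition. Any two of these parts intersect. Otherwise their union would have the full weight while missing an element.

For $m=3$, the second result allows at most $4<\binom42$ partitions, so this case does not occur. For $m=5$ it allows at most $15=\binom62$, so equality holds. Thus all triples through some index $i$ carry half of the weight. The other six weights then have a common value $\kappa$, and $\kappa_i+2\kappa=4\kappa$. □

## B Proof of Claim 1 in Lemma 5

Fix $p\in H$ and a point $r$. Write $\delta=\delta_p$ and $\lambda=\lambda_p$. Recall that $w_j\ge5$ for all $j\in H$.

**The linear pieces.** For $j\in H$, identity (3) gives $\gamma_j\tau_j=\frac14w_j|u_j|-\frac12u_j$. It follows that the terms of (7) with index $j\ne p$ add up, at $r$, to $(\lambda-1)u_j$ plus one of

$$\tfrac12w_ju_j,\qquad\lambda\tau_p,\qquad-\tfrac12w_ju_j+\lambda\tau_p.$$

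The middle value is needed only for $j\in H$. Put $\sigma_j=1,0,-1$ in the three cases. Let $\sigma_p=1$ if $u_p\ge0$, and $\sigma_p=-1$ otherwise. Define

$$h=|\{i:\sigma_i=1\}|-2,\qquad J=\{j:\sigma_j=0\}\subseteq H\setminus\{p\},\qquad\rho=|J|/2.$$

Exactly $\frac72+\frac12\sigma_p-h$ indices $j\ne p$ have $\sigma_j\ne1$. We also have

$$\sum_{j\ne p}u_j=-u_p,\qquad\big(\delta+\tfrac12\sigma_p\big)\tau_p=u_p,\qquad2\gamma_p\tau_p=\tfrac12w_p\sigma_pu_p-u_p.$$

Substituting in (7) gives

$$\Phi_p(r)=\tfrac12\sum_iw_i\sigma_iu_i-h\lambda\tau_p.$$

Put $y=\lambda/(\frac12+\sigma_p\delta)$, so that $\lambda\tau_p=\sigma_pyu_p$. Explicitly,

$$y=\frac1{1-\delta}\quad\text{if }\sigma_p=1,\qquad y=\frac{1+2\delta}{(1-\delta)(1-2\delta)}\quad\text{if }\sigma_p=-1.$$

In both cases $1/(1-\delta)\le y\le3<1/\delta$.

Thus $\Phi_p(r)=\sum_ig_iu_i$, with $g_j=\frac12w_j\sigma_j$ for $j\ne p$ and $g_p=\sigma_p(\frac12w_p-hy)$. By (6), it suffices to prove that

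$$\Gamma:=\sum_i\delta_ig_i^2-\Big(\sum_i\delta_ig_i\Big)^2-R^2\le0.$$

Let $b=1-\sigma_p\delta y>0$, $A=b^2-\delta y^2$ and $w(J)=\sum_{j\in J}w_j$. Since $\frac12\sum_i\sigma_i=h-1+\rho$, we obtain

$$\begin{aligned}\Gamma&=1-\tfrac14w(J)-hy+\delta y^2h^2-(bh-1+\rho)^2\\&=-Ah^2+\big(2b(1-\rho)-y\big)h+2\rho-\rho^2-\tfrac14w(J).\end{aligned}\tag{11}$$

Direct expansion gives

$$2b-y=2-2\lambda>0,\qquad2b-y-A=(1-\delta y)\big(1-(1-\delta)y\big)\le0.$$

Hence $A\ge2b-y>0$. As $h$ is an integer,

$$-Ah^2+(2b-y)h\le(2b-y)(h-h^2)\le0.\tag{12}$$

**Case 1: $J=\emptyset$ or $h\ge0$.** By (11) and (12), $\Gamma\le|J|-\frac14w(J)\le0$.

**Case 2: $J\ne\emptyset$, $h<0$ and $\sigma_p=1$.** Here $h=-1$, $y=1+\delta y\le5/4$ and $b=2-y$. The first line of (11) becomes

$$\Gamma=1+y^2-(3-y-\rho)^2-\tfrac14w(J).$$

This is at most $1-5/4$ when $|J|=1$, and at most $2-5/2$ when $|J|=2$.

**Case 3: $J\ne\emptyset$, $h<0$ and $\sigma_p=-1$.** Here $H=\{p,j,k\}$ has three elements, so every $\delta_i$ exceeds $1/10$. Put $\xi=y^2/(4A)$.

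The coefficient of $h$ in the second line of (11) is $-y$ when $|J|=2$, and $b-y$ when $|J|=1$. We have $0\le y-b=4\delta/(1-2\delta)\le y/2$, because $\delta\le1/4$. Maximizing (11) over real $h$ gives

$$\Gamma\le\tfrac14\big(\xi+3-w(J)\big)\ \text{ if }|J|=1,\qquad\Gamma\le\xi+1-\tfrac14w(J)\ \text{ if }|J|=2.$$

It remains to check that

$$\min\{w_j,w_k\}\ge\xi+3,\qquad w_j+w_k\ge4\xi+4.\tag{13}$$

The identity

$$\frac1{4\xi}=\Big(\frac1y+\delta\Big)^2-\delta=\Big(\frac{1-2\delta+4\delta^2}{1+2\delta}\Big)^2-\delta$$

shows that $\xi$ increases with $\delta$ on $(0,1/5]$. Its values at $\delta=1/6$, $2/11$ and $1/5$ are $36/25$, $3025/1644$ and $1225/464$.

The three indices outside $H$ have $\delta_i\ge\delta$, so $\delta_j+\delta_k\le1-4\delta$. Therefore

$$w_j+w_k\ge\frac4{1-4\delta},\qquad\max\{\delta_j,\delta_k\}\le\frac9{10}-4\delta.$$

Together with $w_j,w_k\ge5$, these estimates give the following bounds.

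| Range of $\delta$ | $\xi$ is at most | $\min\{w_j,w_k\}$ is at least | $w_j+w_k$ is at least |
|---|---|---|---|
| $(0,\,1/6]$ | $3/2$ | $5$ | $10$ |
| $[1/6,\,2/11]$ | $2$ | $5$ | $12$ |
| $[2/11,\,1/5]$ | $8/3$ | $110/19$ | $44/3$ |

Both inequalities in (13) hold in every row. Hence $\Gamma\le0$ in all cases, which proves the claim. □
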